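# Dominating the Historical Mean and Quantile with a Persistent, Endogenous Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Return forecasts are judged against the historical mean or quantile, and beating this benchmark is read as evidence of predictability. We show that an endogenous predictor allows the benchmark to be beaten at every value of the predictive slope, including zero. Suppose that the predictor is a Gaussian random walk or a stationary Gaussian first-order autoregression with a nonnegative root, and that return shocks load on its innovations with a known nonzero coefficient. A closed-form correction then lowers the mean squared error of the historical mean in finite samples, by an amount that does not depend on the slope. For quantiles, we take a local-to-unity predictor whose initial value is asymptotically normal with bounded relative variance, and we allow non-Gaussian shocks and serially correlated scores. A single forecast has lower asymptotic risk than the historical quantile at every slope and every local-to-unity parameter $c\le0$. This is possible if and only if the scores and the predictor innovations have nonzero long-run correlation. Under a stationary start, the worst-case risk can be held to $(2+o(1))\log|c|$ as $c\to-\infty$, and the constant 2 is optimal among forecasts that never lose to the benchmark. Finally, with i.i.d. shocks and no predictability, a Diebold–Mariano test favors the corrected quantile with probability tending to one as the sample grows and the initial estimation fraction then shrinks.

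## 1 Introduction

This paper asks when a persistent predictor can improve on a forecast that ignores it. Welch and Goyal (2008) found that regressions on valuation ratios rarely beat the historical mean of stock returns out of sample. Campbell and Thompson (2008) answered that they can do so once economic restrictions are imposed. Cenesizoglu and Timmermann (2008) took the comparison to the whole return distribution, where the benchmark is the historical quantile.

Valuation ratios have roots near one, and their innovations are strongly correlated with returns (Stambaugh, 1999; Campbell and Yogo, 2006). The consequences for in-sample quantile tests have been worked out by Lee (2016), Fan and Lee (2019), Cai et al. (2023), Maynard et al. (2024) and Demetrescu et al. (2025). Maynard et al. (2024) close by calling for tests of the out-of-sample power of quantile forecasts built on such regressors.

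The usual reasoning behind an out-of-sample test is that, when the slope is zero, using the predictor only adds estimation noise (Clark and West, 2007). A forecaster would then face a trade-off: any gain under predictability is paid for by a loss in its absence. We show that endogeneity removes this trade-off.

The paper has four results. First, we give a closed-form correction that dominates the historical mean in finite samples, for a class of Gaussian predictors and a known loading of return shocks on predictor innovations. It uses only the first, last and average values of the predictor. It requires no knowledge of the root or of the sign or size of the slope, and no linear correction has this property. Second, for a local-to-unity predictor with a restricted initial value, we construct a quantile forecast that asymptotically dominates the historical quantile and has bounded risk over all slopes. Third, we prove lower bounds for arbitrary forecasts. They show that endogeneity is necessary. Under a stationary start, they also show that our gain has the best possible order and that our worst-case risk has the best possible leading constant. Fourth, we show that a standard out-of-sample test can reject when there is no predictability.

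Two lines of work are closest to ours. Fama and French (2002) and Avdis and Wachter (2017) use movements in valuation ratios to remove unexpected capital gains from the average return. That idea is the source of our gain. Their target, however, is the unconditional mean, and a linear correction of this kind makes the conditional forecast worse at some slopes. Li et al. (2025) improve on the historical mean with a conservative fixed slope, which requires a nonzero true slope of the assumed sign. To our knowledge, domination over all slopes and roots has not been shown before, for either the mean or a quantile.

More distantly, our first result resembles that of James and Stein (1961), although there is only one quantity to forecast. Hansen (2010) studies averaging in autoregressions near a unit root, and Leybourne (1995) uses time reversal in unit root testing. Our projection step adapts limited translation and soft thresholding (Efron and Morris, 1971; Donoho and Johnstone, 1994). The logarithmic lower bound follows the constrained-risk idea of Bickel (1983) and Brown and Low (1996).

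Section 2 introduces the model and the correction. Section 3 presents the dominating quantile forecast and the lower bounds. Section 4 treats out-of-sample tests, and Section 5 concludes. Proofs, auxiliary results and a table are in the appendices.

We write $\Rightarrow$ for weak convergence, $[a]$ for the integer part of $a$, $I\{\cdot\}$ for an indicator and $\|\cdot\|_q$ for the $L^q$ norm. We put $a_+:=\max(a,0)$ and $\rho_\tau(u):=u(\tau-I\{u\le0\})$. Unmarked integrals are over $[0,1]$, and $C$ is a finite constant that may change from line to line.

## 2 Forecasting with an Endogenous Predictor

### 2.1 Model and Assumptions

We observe $y_1,\dots,y_T$ and $x_0,\dots,x_T$ from

$$y_t=\gamma_0+\gamma_1x_{t-1}+u_t, \tag{1}$$

and we forecast $y_{T+1}$. Let $\bar y:=T^{-1}\sum_{t=1}^Ty_t$ and $\bar x:=(T+1)^{-1}\sum_{t=0}^Tx_t$. The correction is based on

$$h(A,B):=B\,\frac{A^2-B^2}{A^2+B^2},\qquad h_T:=h(x_T-\bar x,\;x_0-\bar x), \tag{2}$$

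with $h(0,0):=0$. The function $h$ is continuous and homogeneous of degree one.

The first assumption is used only for the exact results on the mean.

**Assumption 1.** (a) $\{v_t\}_{t\in\mathbb Z}$ is i.i.d. $N(0,\sigma_v^2)$ with $\sigma_v>0$, and $\Delta x_t=\sum_{j\ge0}(w_j-w_{j-1})v_{t-j}$, where $w_{-1}=0$ and $1=w_0\ge w_1\ge\cdots\ge0$. (b) $Eu_t^2<\infty$ and $E[u_t\mid v_s,\,s\in\mathbb Z]=\beta v_t$.

The sequence $w_j$ is the impulse response of the predictor. The choice $w_j=\phi^j$ gives a stationary autoregression for $0\le\phi<1$ and a random walk for $\phi=1$. Fractional integration of any order in $[0,1]$ is also covered. The remainder $u_t-\beta v_t$ may be non-Gaussian, heteroskedastic and serially correlated.

For quantiles, fix $\tau\in(0,1)$, put $\psi_t:=\tau-I\{u_t\le0\}$, and take $q_{T+1}:=\gamma_0+\gamma_1x_T$ as the target. We write $\kappa:=-c\ge0$. Let $W$ and $W_\perp$ be independent standard Brownian motions, and define

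$$W_\psi:=\delta W+\sqrt{1-\delta^2}\,W_\perp,\qquad dX=-\kappa X\,dr+dW,\qquad X(0)\sim N\!\left(0,\frac{\nu}{2\kappa}\right).$$

Here $X(0)$ is independent of $(W,W_\perp)$, and $X(0):=0$ when $\kappa=0$. The parameter $\nu$ is the variance of the initial value relative to the stationary variance, as in Müller and Elliott (2003).

**Assumption 2.** (a) $\{u_t\}$ is stationary and strong mixing with summable mixing coefficients, and its law does not depend on $T$. Its distribution function satisfies $F(0)=\tau$ and $F'(0)=f>0$. (b) For some $\omega_\psi,\omega_v>0$, $\kappa,\nu\ge0$ and $|\delta|<1$,

$$\left(\frac{\sum_{t\le[Tr]}\psi_t}{\omega_\psi\sqrt T},\ \frac{x_{[Tr]}-x_0}{\omega_v\sqrt T},\ \frac{\sum_{t\le T}(x_{t-1}-x_0)\psi_t}{\omega_\psi\omega_vT}\right)\Rightarrow\left(W_\psi(r),\ X(r)-X(0),\ \int(X-X(0))\,dW_\psi\right).$$

The leading example is

$$x_t-\mu_x=(1-\kappa/T)(x_{t-1}-\mu_x)+v_t. \tag{3}$$

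Suppose that $(u_t,v_t)$ is i.i.d., $v_t$ has mean zero and finite variance, and $(\psi_t,v_t)$ has a nonsingular covariance matrix. Part (b) then follows from Donsker's theorem and Kurtz and Protter (1991). A start from the mean at date $-[kT]$ gives $\nu=1-e^{-2\kappa k}$, and a stationary start gives $\nu=1$. Maynard et al. (2024) obtain the convergence in part (b) with $\nu=0$ and serially correlated scores. Our $\delta$ is their long-run correlation $\delta_\tau$.

**Assumption 3.** $(\hat f,\hat\omega_\psi,\hat\omega_v,\hat\delta)\to_p(f,\omega_\psi,\omega_v,\delta)$.

Maynard et al. (2024) estimate these quantities from the predictor and the quantile regression residuals, neither of which depends on $(\gamma_0,\gamma_1)$.

The coefficients $\gamma_0$ and $\gamma_1$ may vary with $T$. Define

$$s_T:=\frac{\omega_\psi}{f\sqrt T},\qquad b:=\lim_{T\to\infty}\frac{T\gamma_1f\omega_v}{\omega_\psi}\in[-\infty,\infty].$$

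This limit always exists along a subsequence. No predictability corresponds to $b=0$, and a fixed nonzero slope to $|b|=\infty$. The asymptotic risk of a forecast $\hat q$ is

$$R(\hat q):=\lim_{M\to\infty}\limsup_{T\to\infty}E\min\{s_T^{-2}(\hat q-q_{T+1})^2,\ M\}.$$

When $u_{T+1}$ is independent of the sample, a forecast error $d$ raises the expected check loss by $fd^2/2+o(d^2)$. In that case $R$ is the trimmed excess check loss, in units of $\omega_\psi^2/(2fT)$.

### 2.2 An Exact Result for the Historical Mean

Let $\sigma_{-}$ and $\sigma_{+}$ be the standard deviations of $x_T-x_0$ and $x_T+x_0-2\bar x$. Let $\Psi_t:=\sum_{j=0}^{t-1}w_j$, let $\bar\Psi:=(T+1)^{-1}\sum_{t=0}^T\Psi_t$, and put

$$\chi:=\sigma_v^2\left(\frac{\Psi_T}{\sigma_-^2}+\frac{2\bar\Psi-\Psi_T}{\sigma_+^2}\right).$$

**Proposition 1.** *Suppose that Assumption 1 holds, $\beta\ne0$ and $T\ge2$.*

*(a) For every $\gamma_0$ and $\gamma_1$,*

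$$E(y_{T+1}-\bar y)^2-E\left(y_{T+1}-\bar y+\frac{\beta h_T}{T}\right)^2=\frac{\beta^2(2\chi-1)}{T^2\,(\sigma_-^{-1}+\sigma_+^{-1})^2}\ \ge0. \tag{4}$$

*The inequality is strict unless $\{w_j\}_{j\ge0}$ is a finite string of at least $T$ ones followed by zeros. If $w_j=\phi^j$ with $0\le\phi\le1$, then*

$$\chi=1+\frac{T\phi(1-\phi)}{1+\phi+T(1-\phi)}\ge1.$$

*(b) Let $l_1,\dots,l_T$ be constants. If $\bar y-\sum_tl_t\Delta x_t$ has mean squared forecast error no larger than that of $\bar y$ for every $\gamma_1$ and every $w_j=\phi^j$ with $0\le\phi<1$, then all $l_t$ are zero.*

To see why the forecast $\bar y-\beta h_T/T$ works, suppose first that $x_T=\bar x$. The slope then contributes nothing to the error of $\bar y$. The correction equals $\beta(x_T-x_0)/T$, which estimates the part of the average return that was due to shocks to the predictor.

When $x_T\ne\bar x$, the error of $\bar y$ includes an unknown multiple of $x_T-\bar x$. Reversing time exchanges the two arguments of $h$ and changes the sign of $h_T\cdot(x_T-\bar x)$. Since the predictor is reversible, the correction is uncorrelated with the unknown term. Replacing $y_t$ by $y_t-\tilde\gamma x_{t-1}$ shows that a forecast with any fixed slope $\tilde\gamma$ and a fitted intercept is improved by the same amount.

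The loading $\beta$ can be estimated. Let $\hat\beta$ be the coefficient on $x_t$ in the least squares regression of $y_t$ on $(1,x_{t-1},x_t)$.

**Corollary 1.** *Suppose that Assumption 1 holds with $w_j=\phi^j$, $0\le\phi\le1$, and that $(u_t,v_t)$ is i.i.d. normal with correlation $\varrho$. There is an absolute constant $C_0$ such that, if $T\ge48$ and $\varrho^2>C_0/T$, then $\bar y-\hat\beta h_T/T$ has strictly smaller mean squared forecast error than $\bar y$ for all $\gamma_0$ and $\gamma_1$.*

### 2.3 Asymptotic Distribution of the Quantile Forecasts

Let $\hat q^H$ be a sample $\tau$-quantile of $y_1,\dots,y_T$. Let $\hat q^Q$ be the fitted value at $x_T$ from the $\tau$-quantile regression of $y_t$ on $(1,x_{t-1})$. Define

$$\hat A:=\frac{x_T-\bar x}{\hat\omega_v\sqrt T},\qquad\hat B:=\frac{x_0-\bar x}{\hat\omega_v\sqrt T},\qquad\hat S:=\frac{\sum_{t=1}^T(x_{t-1}-\bar x)^2}{\hat\omega_v^2T^2},\qquad\hat s:=\frac{\hat\omega_\psi}{\hat f\sqrt T}.$$

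With $\bar X:=\int X$, put

$$A:=X(1)-\bar X,\quad B:=X(0)-\bar X,\quad S:=\int(X-\bar X)^2,\quad N:=\int X\,dW_\psi-\bar XW_\psi(1).$$

**Proposition 2.** *Under Assumptions 2 and 3, jointly,*

$$(\hat A,\hat B,\hat S)\Rightarrow(A,B,S),\qquad s_T^{-1}(\hat q^Q-q_{T+1})\Rightarrow\xi^Q:=W_\psi(1)+AN/S.$$

*If $b$ is finite, then jointly with these $s_T^{-1}(\hat q^H-q_{T+1})\Rightarrow\xi^H:=W_\psi(1)-bA$. If $|b|=\infty$, then $R(\hat q^H)=\infty$.*

For $\nu=0$, the limit of $\hat q^Q$ corresponds to Proposition 1 of Maynard et al. (2024). Note that $R(\hat q^H)=1$ when $b=0$.

The quantile version of the corrected forecast is $\hat q^C:=\hat q^H-\hat s\,\hat\delta\,h(\hat A,\hat B)$. Define

$$G(\kappa):=\frac{2+3\kappa}{2+\kappa}\left(\frac1{\varsigma_-}+\frac1{\varsigma_+}\right)^{-2},\qquad\varsigma_-^2:=\frac{1-e^{-\kappa}}{\kappa},\qquad\varsigma_+^2:=\frac{(2+\kappa)^2}{\kappa^2}\left(\frac2{2+\kappa}-\varsigma_-^2\right),$$

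extended by continuity to $\kappa=0$. The function $G$ is positive and continuous, $G(0)=(1+\sqrt3)^{-2}$, and $\kappa G(\kappa)\to3/4$ as $\kappa\to\infty$.

**Corollary 2.** *Under Assumptions 2 and 3 with $\nu=1$, we have $R(\hat q^H)-R(\hat q^C)=\delta^2G(\kappa)$ for every $\kappa\ge0$ and every finite $b$.*

## 3 Dominating the Historical Quantile

Corollary 2 leaves two problems. The risk of $\hat q^C$ is unbounded in $b$, so it does not exploit strong predictability. It also relies on a stationary start. We address both by keeping the corrected quantile within an interval around the regression forecast.

### 3.1 The Projected Forecast

For a constant $K\ge2$, define

$$\lambda(S):=\sqrt{2\ell}+K\ell^{1/4},\qquad\ell:=\log(e+1/S).$$

Given a correction $h^\circ(A,B)$ and a half-width $L(A,B,S)$, let $\hat L:=L(\hat A,\hat B,\hat S)$. The projected forecast is

$$\hat q^P:=\operatorname{median}\left\{\hat q^Q-\hat s\hat L,\ \ \hat q^H-\hat s\,\hat\delta\,h^\circ(\hat A,\hat B),\ \ \hat q^Q+\hat s\hat L\right\}.$$

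For a stationary start we use

$$h^\circ=h,\qquad L=\lambda(S)|A|/\sqrt S+|A|+2|B|. \tag{5}$$

When it is only known that $\nu\le\bar\nu$, for some $\bar\nu\ge1$, we use

$$h^\circ=-\bar\nu^{-1}B\exp(-K^8A^2/2),\qquad L=\lambda(S)\big(|A|/\sqrt S+1\big). \tag{6}$$

The correction in (6) does not use reversibility. It is concentrated on samples in which the predictor ends near its sample mean, where the slope matters little. The following proposition is our main result.

**Proposition 3.** *Suppose that Assumptions 2 and 3 hold and $|\delta|\ge\delta_0>0$.*

*(a) Let $\nu=1$ and use (5). For each $\epsilon\in(0,1)$ there is a $K$, depending only on $(\delta_0,\epsilon)$, such that for all $\kappa\ge0$ and $b\in[-\infty,\infty]$,*

$$R(\hat q^H)-R(\hat q^P)\ge(1-\epsilon)\,\delta^2G(\kappa).$$

*Moreover, $R(\hat q^P)\le\bar R(\kappa)<\infty$ for all $b$, where $\bar R(\kappa)=(2+o(1))\log\kappa$ as $\kappa\to\infty$.*

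*(b) Use (6). There are $K$ and $C$, depending only on $(\delta_0,\bar\nu)$, such that for all $\nu\in[0,\bar\nu]$, $\kappa\ge0$ and $b\in[-\infty,\infty]$,*

$$R(\hat q^H)-R(\hat q^P)\ge\frac1{C(1+\kappa)},\qquad R(\hat q^P)\le C\log(2+\kappa).$$

Neither forecast needs a consistent estimate of $\kappa$. In part (b), one forecast covers the initial condition of Maynard et al. (2024), the stationary start, and every case in between. The gain from the correction pays for the rare occasions on which the interval is misleading. We have not computed the required value of $K$, and the margin in part (b) may be small.

### 3.2 Lower Bounds

Fix $|\delta|<1$ and $\nu>0$. Let $\mathcal M(b,\kappa)$ be the collection of all sequences of models (1) that satisfy Assumption 2 with the given $(\delta,\nu,b,\kappa)$.

**Proposition 4.** *Let $\hat q$ be any sequence of forecasts.*

*(a) For every $\kappa>0$,*

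$$\sup_{\mathcal M(0,\kappa)}R(\hat q)\ge1-\frac{2\delta^2}{2+\kappa\nu}.$$

*(b) Let $\nu=1$. If $R(\hat q)\le R(\hat q^H)$ on $\mathcal M(0,\kappa)$ for every $\kappa>0$, then*

$$\liminf_{\kappa\to\infty}\ \frac1{\log\kappa}\ \sup_{b\in\mathbb R}\ \sup_{\mathcal M(b,\kappa)}R(\hat q)\ge2.$$

The proof uses only models with i.i.d. $u_t$ and martingale difference innovations in (3).

By part (a), no forecast is strictly better than the benchmark throughout the model when $\delta=0$. Together with Proposition 3, this shows that strict domination is possible exactly when $\delta\ne0$. Letting $\nu\to\infty$ shows that a uniform margin requires some restriction on the initial value. When $\nu=1$, the gain $\delta^2G(\kappa)$ is within an absolute constant factor of the largest possible gain; Table 1 gives values.

Part (b) identifies the price of never losing to the benchmark. The worst-case risk must grow like $2\log\kappa$ as the predictor becomes less persistent, and Proposition 3(a) attains this bound.

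## 4 Out-of-Sample Tests under No Predictability

Under the conditions of Proposition 3, the hypothesis that no forecast using $x_t$ beats the historical quantile is false at every slope. Out-of-sample superiority therefore does not imply predictability. We now show that a standard test detects the difference.

Fix $\pi\in(0,1)$. Let $\hat\beta_\tau$ be a consistent estimator of $\delta\omega_\psi/(f\omega_v)$ computed from the first $[\pi T]$ observations. For $n=[\pi T],\dots,T-1$, compute $\hat q_n^H$ and $h_n$ from the data up to date $n$, and define

$$d_n:=\rho_\tau(y_{n+1}-\hat q_n^H)-\rho_\tau\big(y_{n+1}-\hat q_n^H+\hat\beta_\tau h_n/n\big),\qquad DM_T:=\frac{\sum_nd_n}{(\sum_nd_n^2)^{1/2}}.$$

This is the one-step statistic of Diebold and Mariano (1995) with an uncentered variance.

**Proposition 5.** *Suppose that Assumption 2 holds with $\delta\ne0$, that $\gamma_1=0$, and that $x_t$ follows (3). Let $\{(u_t,v_t)\}_{t\ge1}$ be i.i.d. and independent of $x_0$, with $Ev_t=0$ and $Ev_t^2<\infty$. Then $DM_T\Rightarrow DM(\pi)$, where, as $\pi\to0$,*

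$$\frac{DM(\pi)}{\sqrt{\log(1/\pi)}}\to_p\frac{|\delta|}{2(1+\sqrt3)}.$$

*If $h_n$ is replaced by $x_n-x_0$, the limit is $|\delta|/2$.*

Thus, for any fixed critical value, the limiting rejection probability tends to one as $\pi\to0$, although returns are independent of the entire past. The divergence is slow.

A different benchmark restores the usual interpretation. In the setting of Proposition 5 with $E|u_t|<\infty$, no real-time forecast has lower expected loss than the true quantile. The true quantile in turn has no lower loss than the best constant chosen in hindsight over the evaluation period. Under no predictability, the hindsight constant therefore cannot be beaten in expectation.

## 5 Conclusion

Correlation between return shocks and predictor innovations is the main obstacle to inference in predictive regressions. We have shown that the same correlation allows the historical benchmark to be dominated, given a restriction on the initial value of the predictor. The result is exact for the mean with a Gaussian predictor and asymptotic for quantiles with a local-to-unity predictor.

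The guaranteed gain is a fraction of the estimation error of the benchmark, and so is of order $1/T$ in expected loss. We have not assessed it by simulation or on data. Several predictors with different roots, and horizons longer than one period, remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

In this proof and the next, $A:=x_T-\bar x$ and $B:=x_0-\bar x$, so that

$$A=\sum_{t=1}^T\frac t{T+1}\Delta x_t,\qquad B=-\sum_{t=1}^T\frac{T+1-t}{T+1}\Delta x_t.$$

The increments are centered, stationary and Gaussian. Hence $(\Delta x_1,\dots,\Delta x_T)$ has the same law as $-(\Delta x_T,\dots,\Delta x_1)$, and $(A,B)$ is exchangeable. The pair is nonsingular for $T\ge2$, because each increment contains a new innovation. Lemma 1 therefore applies.

Let $U:=\sum_{t=1}^Tv_t$. Then $\operatorname{cov}(U,x_t-x_0)=\sigma_v^2\Psi_t$ for $0\le t\le T$. Since $A-B$ and $A+B$ are independent,

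$$E[U\mid A,B]=\frac{\sigma_v^2\Psi_T}{\sigma_-^2}(A-B)+\frac{\sigma_v^2(\Psi_T-2\bar\Psi)}{\sigma_+^2}(A+B).$$

The coefficient on $B$ is $-\chi$. Lemma 1 gives $E[h_TA]=0$ and $E[h_TU]=\chi Eh_T^2$. From (1),

$$\bar y-y_{T+1}=T^{-1}\sum_{t=1}^Tu_t-u_{T+1}-\gamma_1(1+T^{-1})A. \tag{7}$$

By Assumption 1(b) and the independence of $v_{T+1}$ and $h_T$, we get $E[h_T(\bar y-y_{T+1})]=\beta\chi Eh_T^2/T$. Expanding the square and using Lemma 1 for $Eh_T^2$ proves the equality in (4).

The sequence $\Psi_t$ is concave with $\Psi_0=0$. Thus $2\bar\Psi\ge\Psi_T$, with equality only if $w_0=\dots=w_{T-1}=1$. Also,

$$\frac{\sigma_-^2}{\sigma_v^2}=\sum_{j=0}^{T-1}w_j^2+\sum_{j\ge0}(w_j-w_{j+T})^2\le\Psi_T+\sum_{j\ge0}(w_j-w_{j+T})=2\Psi_T-T\lim_jw_j.$$

It follows that $\chi\ge1/2$. Equality requires $w_{T-1}=1$, $w_j-w_{j+T}\in\{0,1\}$ for all $j$, and $w_j\to0$. This is the stated exception.

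If $\phi=1$, then $U=A-B$ and $\chi=1$. If $\phi<1$, shift the level so that $x_t=\sum_j\phi^jv_{t-j}$. Then $U=\phi A-B+T(1-\phi)\bar x$. The statistic

$$x_0+x_T+(1-\phi)\sum_{t=1}^{T-1}x_t=\phi(A+B)+\{1+\phi+T(1-\phi)\}\bar x$$

has the same covariance with each of $x_0,\dots,x_T$, so it is independent of $(A,B)$. Hence $E[\bar x\mid A,B]=-\phi(A+B)/\{1+\phi+T(1-\phi)\}$, and the formula for $\chi$ follows.

For part (b), (7) shows that the difference in mean squared errors is affine in $\gamma_1$. Its slope must vanish, so $\operatorname{cov}(\sum_tl_t\Delta x_t,A)=0$ for all $\phi\in[0,1)$. Let $l(z):=\sum_tl_tz^{t-1}$ and $p(z):=\sum_{t=1}^Ttz^{t-1}$, and write

$$(z-1)(z^{-1}-1)\,l(z)p(z^{-1})=\sum_kc_kz^k.$$

The covariance is a positive multiple of $\sum_kc_k\phi^{|k|}$, so $c_k+c_{-k}=0$ for all $k$. Equivalently, $lp^*+l^*p=0$, where $p^*(z):=z^{T-1}p(1/z)$ and $l^*$ is defined in the same way.

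The coefficients of $p$ are positive and strictly increasing. By the Eneström–Kakeya theorem, its zeros lie in the open unit disc. So $p$ and $p^*$ are coprime, $p$ divides $l$, and $l=ap$ for a constant $a$. Then $2app^*=0$, which gives $a=0$. ∎

### A.2 Proof of Corollary 1

Normalize $\sigma_v=1$. Let $e_t:=u_t-\beta v_t$, with variance $\sigma_e^2$. Let $RSS$ be the residual sum of squares from regressing $x_t$ on $(1,x_{t-1})$. Given $\{v_t\}$, the error $\hat\beta-\beta$ has mean zero and variance $\sigma_e^2/RSS$, and it is uncorrelated with $\sum_{t\le T}e_t$ and $e_{T+1}$. Since $\chi\ge1$, the gain is at least

$$T^{-2}\big\{\beta^2Eh_T^2-\sigma_e^2E[h_T^2/RSS]\big\}.$$

We have $\beta^2\ge\varrho^2\sigma_e^2$, and Lemma 1 gives $\|h_T^2\|_2\le\sqrt{12}\,Eh_T^2$. By the Cauchy–Schwarz inequality, it suffices to show that $E[RSS^{-2}]\le C/T^2$.

Form $J:=[T/3]\ge16$ disjoint blocks of three consecutive equations. Fitting each block separately can only lower the sum of squares, so $RSS\ge\sum_jR_j$. For the block ending at date $t$,

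$$R_j=\frac{(\Delta x_t-r\Delta x_{t-1})^2}{1+r^2+(1+r)^2},\qquad r:=\frac{\Delta x_{t-1}}{\Delta x_{t-2}}=\phi+\frac{v_{t-1}-v_{t-2}}{\Delta x_{t-2}}.$$

Given the past up to $t-1$, the variable $\Delta x_t-r\Delta x_{t-1}$ is normal with unit variance. Given the past up to $t-3$, so is $\Delta x_{t-2}$. Since $\sup_mE|N(m,1)|^{-1/2}<\infty$, the conditional mean of $R_j^{-1/8}$ given the past up to $t-3$ is at most an absolute constant $C_1$.

The arithmetic–geometric mean inequality, successive conditioning and Jensen's inequality now give

$$E[RSS^{-2}]\le J^{-2}E\prod_jR_j^{-2/J}\le J^{-2}C_1^{16}.\qquad∎$$

### A.3 Proof of Proposition 2 and Corollary 2

The convergence of $(\hat A,\hat B,\hat S)$ follows from the continuous mapping theorem. Write $X_{Tt}:=(x_t-x_0)/(\omega_v\sqrt T)$ and $\bar X_T:=(\bar x-x_0)/(\omega_v\sqrt T)$. We use the identity of Knight (1998),

$$\rho_\tau(u_t-d)-\rho_\tau(u_t)=-d\psi_t+\int_0^d\big(I\{u_t\le s\}-I\{u_t\le0\}\big)\,ds. \tag{8}$$

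We also use the convexity lemma: if random convex functions converge in finite-dimensional distributions to a limit with a unique minimizer, then their minimizers converge (Knight, 1998; Kato, 2009). The convergence is joint with that of any variables that converge jointly with the functions.

For the quantile regression, take $d=s_T\{a_1+a_2(X_{T,t-1}-\bar X_T)\}$. By Assumption 2(b) and Lemma 2, the sum of (8) over $t$, multiplied by $f/\omega_\psi^2$, converges to

$$-a_1W_\psi(1)-a_2N+(a_1^2+a_2^2S)/2.$$

The minimizer is $(W_\psi(1),N/S)$, which gives $\xi^Q$. This argument does not involve $\gamma_1$.

For the historical quantile with finite $b$, let $b_T:=T\gamma_1f\omega_v/\omega_\psi$. The candidate $q_{T+1}+s_T\xi$ corresponds to $d=s_T\{\xi+b_T(X_{TT}-X_{T,t-1})\}$. Up to a term free of $\xi$, the limit is $-\xi W_\psi(1)+\xi^2/2+\xi bA$, which is minimized at $\xi^H$.

Now let $b_T\to+\infty$ and put $g_T:=s_Tb_T$. For $\epsilon\in(0,1)$, let $\mathcal E_T$ be the event that $X_{TT}-X_{T,t-1}$ exceeds $-1/2$ for all $t$ and exceeds $1$ for all $t\le(1-\epsilon)T$. The law of $X-X(0)$ has full support on the continuous functions that start at zero, so $\liminf\Pr(\mathcal E_T)>0$.

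Fix $M$. On $\mathcal E_T$, once $b_T\ge2M$, the fraction of observations with $y_t\le q_{T+1}-Ms_T$ is at least

$$(1-\epsilon)F(g_T/2)+\epsilon F(-g_T)+O_p(T^{-1/2}).$$

The order of the remainder follows from summable mixing. For $g>0$ we have $F(g/2)-\tau\ge\min(g,1)/C$ and $\tau-F(-g)\le C\min(g,1)$. Choose $\epsilon$ small. Since $\sqrt Tg_T\to\infty$, the display exceeds $\tau$ with probability tending to one. Thus $\hat q^H\le q_{T+1}-Ms_T$ with a limiting probability bounded below independently of $M$, and $R(\hat q^H)=\infty$. For $b_T\to-\infty$, replace $x_t$ by $-x_t$.

For Corollary 2, let $\nu=1$. Then $X$ has stationary Gaussian increments, so $(A,B)$ is exchangeable, and $\operatorname{var}(A-B)=\varsigma_-^2$. The variable $\tilde W$ of Lemma 3 equals $(A-B)-\kappa(A+B)/(2+\kappa)$ and has variance $2/(2+\kappa)$. This gives $\operatorname{var}(A+B)=\varsigma_+^2$ for $\kappa>0$, and the case $\kappa=0$ follows by continuity. Inserting Lemma 1 into (13) gives

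$$R(\hat q^H)-R(\hat q^C)=\delta^2\left(\frac{4(1+\kappa)}{2+\kappa}-1\right)Eh^2=\delta^2G(\kappa).\qquad∎$$

### A.4 Proof of Proposition 3

We use the notation $\kappa_1$, $\alpha$, $\tilde W$, $\Theta$ and $\Gamma$ of Lemma 3.

*Worst-case risk.* By construction, $|\hat q^P-\hat q^Q|\le\hat s\hat L$. Hence, for every $b\in[-\infty,\infty]$,

$$R(\hat q^P)\le(\|\xi^Q\|_2+\|L\|_2)^2\le CK^2\log(2+\kappa), \tag{9}$$

by Lemma 4(a) and (b). The norm $\|\xi^Q\|_2$ is bounded uniformly. Under (5), the same lemma gives $\|L\|_2^2=(2+o(1))\log\kappa$. This proves both upper bounds on the risk. It also settles the case $|b|=\infty$, in which $R(\hat q^H)=\infty$.

*Cost of the projection.* Let $b$ be finite. By Proposition 2, the normalized error of $\hat q^P$ converges to $\xi^H+D$. Here $D$ is the point nearest to $-\delta h^\circ$ in the interval with center $bA+AN/S$ and half-width $L$. The center equals $\Theta+\Xi$, where $\Xi:=AN/S+\delta\tilde W$.

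Projection onto an interval either does not increase the distance to $\Theta$, or returns the endpoint nearest to $\Theta$. Therefore

$$(D-\Theta)^2\le(\delta h^\circ+\Theta)^2+(|\Xi|-L)_+^2.$$

Under (6),

$$(|\Xi|-L)_+\le\frac{|A|}{\sqrt S}\left(\frac{|N|}{\sqrt S}-\lambda\right)_++(|\tilde W|-\lambda)_+.$$

Under (5), the same bound holds without the last term, because $|\tilde W|\le|A|+2|B|$ when $\nu=1$. By (12) and Lemma 4(c), in both cases

$$R(\hat q^H)-R(\hat q^P)\ge\Gamma(h^\circ)-CK^{-5}/\kappa_1. \tag{10}$$

*Part (a).* By the proof of Corollary 2, $\Gamma(h)=\delta^2G(\kappa)\ge\delta_0^2/(C\kappa_1)$. The claim follows from (10) for large $K$.

*Part (b).* Constants below may depend on $\bar\nu$, but not on $K$. Let $\sigma_A:=\|A\|_2$, so that $R(\hat q^H)\ge(|b|\sigma_A-1)_+^2$. By (9), there is a $C_2$ such that $R(\hat q^H)-R(\hat q^P)\ge1$ whenever $|b|\sigma_A\ge C_2K\sqrt{\log(2+\kappa)}$. By Lemma 4(a), we may therefore assume that $|b-\delta\alpha|\le CK\kappa_1^{3/4}$.

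Let $k:=\exp(-K^8A^2/2)$ and $p:=Ek=(1+K^8\sigma_A^2)^{-1/2}$. Regressing $B$ on $A$ and using $E[A^2k]=\sigma_A^2p^3$ gives

$$E[ABk]=p^3E[AB],\qquad E[B^2k]\ge p\operatorname{var}(B\mid A).$$

Since $\alpha\kappa_1\ge1/\bar\nu$ and $k\le1$, the last two terms of (13) sum to at least

$$\delta^2\bar\nu^{-1}\alpha\kappa_1E[B^2k]\ge\frac{\delta^2p}{C\kappa_1},$$

where the inequality is Lemma 4(a).

Next, $p^2\le p^{1/2}\le K^{-2}\sigma_A^{-1/2}\le CK^{-2}\kappa_1^{1/4}$. The first term of (13) is thus bounded in absolute value by

$$CK\kappa_1^{3/4}\,p^3\kappa_1^{-2}\le\frac{Cp}{K\kappa_1}.$$

Finally, $p\ge K^{-4}/C$. For $K$ large in terms of $(\delta_0,\bar\nu)$, we obtain $\Gamma(h^\circ)\ge\delta_0^2K^{-4}/(C\kappa_1)$. Enlarging $K$ makes the last term of (10) at most half of this bound. ∎

### A.5 Proof of Proposition 4

*Reduction to a Gaussian problem.* Let $u_t$ be i.i.d. with density $\tau(1-\tau)e^{-\rho_\tau(u)}$, so that $f=\omega_\psi^2=\tau(1-\tau)$. Let $\eta_t$ be i.i.d. $N(0,1)$ and independent of $\{u_t\}$. For $\theta=(a,b,\mu,\kappa)$ with $\kappa>0$, put $g_\theta(z):=a+b(z-\mu)$ and $Z_t:=x_t/\sqrt T$. Draw $Z_0\sim N(\mu,\nu/(2\kappa))$ independently, and generate

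$$y_t=s_Tg_\theta(Z_{t-1})+u_t,\qquad Z_t-\mu=(1-\kappa/T)(Z_{t-1}-\mu)+v_t/\sqrt T,$$

$$v_t=\delta(\psi_t^0-E_{t-1}\psi_t^0)/\omega_\psi+\sqrt{1-\delta^2}\,\eta_t,\qquad\psi_t^0:=\tau-I\{y_t\le0\}.$$

Here $E_{t-1}$ conditions on the past.

The $v_t$ are martingale differences with bounded variance, so $\max_t|Z_t|=O_p(1)$. They differ from the i.i.d. variables $\delta\psi_t/\omega_\psi+\sqrt{1-\delta^2}\,\eta_t$ by martingale differences whose conditional variances are uniformly $O_p(T^{-1/2})$. Hence Assumption 2 holds with $\omega_v=1$, and the model belongs to $\mathcal M(b,\kappa)$.

Put $k_\theta(z):=-\kappa(z-\mu)-\delta g_\theta(z)$. Consider the problem of observing $(Y,Z)$ on $[0,1]$, where

$$dY=g_\theta(Z)\,dr+dW_\psi,\qquad dZ-\delta\,dY=k_\theta(Z)\,dr+\sqrt{1-\delta^2}\,dW_\perp,\qquad Z(0)\sim N\!\left(\mu,\frac\nu{2\kappa}\right), \tag{11}$$

and forecasting $g_\theta(Z(1))$ under squared loss. In this problem $X=Z-\mu$.

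In the discrete model, given $y_t$ and the past, $\Delta x_t$ is normal with variance $1-\delta^2$ and mean

$$\delta\psi_t^0/\omega_\psi+T^{-1/2}k_\theta(Z_{t-1})+O\big(g_\theta(Z_{t-1})^2/T\big).$$

Let $\theta_0:=(0,0,0,1)$ and $e_\theta:=(k_\theta-k_{\theta_0})/\sqrt{1-\delta^2}$. Apply (8) and Lemma 2 to the conditional density of $y_t$, and expand the normal density of $\Delta x_t$. Under $\theta_0$, the log likelihood ratio of $\theta$ to $\theta_0$ then converges to the log ratio of the initial densities plus

$$\int g_\theta(Z)\,dW_\psi-\frac12\int g_\theta(Z)^2+\int e_\theta(Z)\,dW_\perp-\frac12\int e_\theta(Z)^2.$$

By Girsanov's theorem, this is the log likelihood ratio in (11). The convergence is joint with that of $\big(\sum_{t\le[Tr]}\psi_t^0/(\omega_\psi\sqrt T),\,Z_{[Tr]}\big)$ to $(Y,Z)$.

Choose a subsequence along which $\hat q/s_T$ converges jointly with these processes under $\theta_0$, to a variable $\zeta\in[-\infty,\infty]$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), joint convergence then holds under every $\theta$, with the limit law reweighted by the likelihood ratio. This ratio is a function of $(Y,Z)$, so the conditional law of $\zeta$ given $(Y,Z)$ does not depend on $\theta$. Thus $\zeta$ is a randomized forecast in (11), and its risk at each $\theta$ is at most $R(\hat q)$.

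*Part (a).* Set $b=0$ and $\mu=ta/\kappa$ for a constant $t$. Then (11) is a normal location problem for $a$, with nonrandom information

$$1+\frac{(t-\delta)^2}{1-\delta^2}+\frac{2t^2}{\kappa\nu}.$$

The minimax risk is the reciprocal of the information. The minimum of the information over $t$ is $1+\delta^2/(1-\delta^2+\kappa\nu/2)$, and its reciprocal is the stated bound.

*Part (b).* Fix $\epsilon\in(0,1)$. For large $\kappa$, put

$$\vartheta:=\sqrt{(2-\epsilon)\log\kappa},\qquad b:=\vartheta\sqrt{2\kappa},\qquad\kappa_0:=\kappa+\delta b.$$

Draw $a\sim N(0,\kappa_0)$ and set $\mu=\delta a/\kappa_0$. Let $P_0$ and $P_1$ be the joint laws of $(a,Y,Z,\zeta)$ when the slope and root parameters are $(0,\kappa_0)$ and $(b,\kappa)$, respectively.

Under $P_0$, the information formula with $t=\delta$ shows that the posterior variance of $a$ is

$$\{1+(1+2\delta^2)/\kappa_0\}^{-1}\ge1-3/\kappa_0.$$

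Both $\zeta$ and $Y(1)$ have Bayes risk at most one. Each is therefore within $\sqrt{3/\kappa_0}$ of the posterior mean in $L^2$, and so $P_0(|\zeta-Y(1)|>1)\le12/\kappa_0$.

The function $k_\theta$ is the same under $P_0$ and $P_1$. Hence, under $P_1$ and as $\kappa\to\infty$,

$$\log\frac{dP_0}{dP_1}=-b\int X\,dW_\psi-\frac{b^2}2\int X^2+\frac12\log\frac{\kappa_0}\kappa-\delta bX(0)^2=-\frac{\vartheta^2}2\,(1+o_p(1)).$$

Here we used $2\kappa\int X^2\to_p1$, which follows from (14). So $dP_0/dP_1\ge\kappa^{-1+\epsilon/4}$ with $P_1$-probability tending to one, and

$$P_1(|\zeta-Y(1)|>1)\le o(1)+12\kappa^{1-\epsilon/4}/\kappa_0\to0.$$

Under $P_1$, the forecast error is $\zeta-Y(1)+W_\psi(1)-bA$. Since $2\kappa\,EA^2\to1$, this error divided by $\vartheta$ converges in distribution to $N(0,1)$. By Fatou's lemma, the risk averaged over $a$ is at least $(1-o(1))\vartheta^2$. Letting $\epsilon\to0$ completes the proof. ∎

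### A.6 Proof of Proposition 5

Let $A_r:=X(r)-r^{-1}\int_0^rX$ and $B_r:=X(0)-r^{-1}\int_0^rX$. Put $\xi_r:=W_\psi(r)/r$ and $D_r:=-\delta h(A_r,B_r)/r$. The first statement of Lemma 2 and the monotonicity of the empirical distribution function give the limit of the recursive quantile. With the continuous mapping theorem, we obtain, as processes on $[\pi,1]$ and jointly with $W_\psi$,

$$s_T^{-1}\big(\hat q^H_{[Tr]}-\gamma_0,\ -\hat\beta_\tau h_{[Tr]}/[Tr]\big)\Rightarrow(\xi_r,D_r).$$

Apply (8) to both terms of $d_n$. The linear part is $-\hat\beta_\tau h_n\psi_{n+1}/n$. Its weights are adapted and converge jointly with the normalized i.i.d. partial sums, so its sum converges to an Itô integral (Kurtz and Protter, 1991, Theorem 2.2).

Lemma 2 handles the sum of the remaining parts. These parts are uniformly $O_p(T^{-1/2})$, and only $O_p(T^{1/2})$ of them are nonzero. They therefore do not affect the limit of $\sum_nd_n^2$. It follows that

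$$DM(\pi)=\frac{\int_\pi^1D_r\,dW_\psi-\int_\pi^1(\xi_rD_r+D_r^2/2)\,dr}{\big(\int_\pi^1D_r^2\,dr\big)^{1/2}}.$$

Suppose first that $\kappa=0$. The process $r^{-1/2}(A_r,B_r,W_\psi(r))$ is Gaussian and stationary in $\log r$. Its autocovariances tend to zero, so it is ergodic. Since $W(1)=A-B$, Lemma 1 gives $E[hW_\psi(1)]=\delta Eh^2$. By the ergodic theorem, almost surely as $\pi\to0$,

$$\frac{\int_\pi^1D_r^2\,dr}{\log(1/\pi)}\to\delta^2Eh^2,\qquad\frac{\int_\pi^1\xi_rD_r\,dr}{\log(1/\pi)}\to-\delta^2Eh^2,\qquad Eh^2=(1+\sqrt3)^{-2}.$$

For $\kappa>0$, the law of $(X-X(0),W_\psi)$ is absolutely continuous with respect to that of $(W,W_\psi)$, by Girsanov's theorem and $|\delta|<1$. The same almost sure limits therefore hold.

The Itô integral has variance $O(\log(1/\pi))$, because $ED_r^2\le C/r$. It is negligible after division by $\log(1/\pi)$, and the first claim follows. The argument also applies to the function $A-B$, for which $Eh^2$ is replaced by one. ∎

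## Appendix B: Auxiliary Results

The first lemma contains the symmetry behind the correction.

**Lemma 1.** *Let $(A,B)$ be centered, nonsingular, Gaussian and exchangeable. Let $\sigma_\mp$ be the standard deviations of $A\mp B$, and write $h=h(A,B)$. Then*

$$E[hA]=0,\qquad-E[hB]=Eh^2=(\sigma_-^{-1}+\sigma_+^{-1})^{-2},\qquad Eh^4\le12(Eh^2)^2.$$

*Proof.* The product $hA$ changes sign when $A$ and $B$ are exchanged. Averaging either $-hB$ or $h^2$ over this exchange gives

$$H:=\frac{(A^2-B^2)^2}{2(A^2+B^2)}=\big\{(A-B)^{-2}+(A+B)^{-2}\big\}^{-1}.$$

The variables $A-B$ and $A+B$ are independent. For $Z\sim N(0,\sigma^2)$, we have $Ee^{-t/Z^2}=e^{-\sqrt{2t}/\sigma}$. Hence $H$ is distributed as the square of a centered normal variable with standard deviation $(\sigma_-^{-1}+\sigma_+^{-1})^{-1}$, as observed by Shepp (1964). The last claim follows from $h^2\le2H$. ∎

**Lemma 2.** *Under Assumption 2(a),*

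$$H_T(r,s):=T^{-1/2}\sum_{t\le[Tr]}\big(I\{u_t\le s/\sqrt T\}-I\{u_t\le0\}\big)\to_pfrs$$

*uniformly over $r\in[0,1]$ and bounded $s$. Let $\pi\in[0,1)$, and let $\Delta_{Tt}$ be random variables such that $\Delta_{T,[Tr]}$ converges weakly on $[\pi,1]$ to a continuous process. Then*

$$\sum_{\pi T<t\le T}\int_0^{\Delta_{Tt}/\sqrt T}\big(I\{u_t\le s\}-I\{u_t\le0\}\big)\,ds=\frac f{2T}\sum_{\pi T<t\le T}\Delta_{Tt}^2+o_p(1).$$

*Proof.* The mean of $H_T(r,s)$ tends to $frs$. With mixing coefficients $m_j$, its variance is at most $C\sum_{j\ge0}\min(T^{-1/2},m_j)$, which tends to zero. Monotonicity in each argument makes the convergence uniform.

Integrating in $s$ gives the second claim, uniformly over bounded step functions on any fixed finite partition of $[\pi,1]$. Each summand increases with $|\Delta_{Tt}|$ on either side of zero. We may therefore bound the positive and negative parts of $\Delta_{Tt}$ above and below by such step functions. The gap between the resulting bounds vanishes in probability as the partition is refined, because the limit process is continuous. ∎

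For the remaining lemmas, put

$$\kappa_1:=1+\kappa,\qquad\alpha:=\frac2{2+\kappa\nu},\qquad\tilde W:=\alpha(A-\kappa_1B),\qquad\Theta:=bA-\delta\tilde W.$$

Let $\mathcal I$ be the $\sigma$-field generated by $X-X(0)$ and the bridge $W_\perp(r)-rW_\perp(1)$.

**Lemma 3.** *The variables $A,B,S,N$ are $\mathcal I$-measurable, and $\tilde W=E[W(1)\mid\mathcal I]\sim N(0,\alpha)$. For finite $b$ and any square-integrable, $\mathcal I$-measurable $D$,*

$$E(\xi^H)^2-E(\xi^H+D)^2=E\Theta^2-E(D-\Theta)^2. \tag{12}$$

*For $D=-\delta h^\circ$, this difference equals*

$$\Gamma(h^\circ):=-2\delta(b-\delta\alpha)E[h^\circ A]-2\delta^2\alpha\kappa_1E[h^\circ B]-\delta^2E(h^\circ)^2. \tag{13}$$

*Proof.* The identity

$$X(r)-X(0)+\kappa\int_0^r\{X(s)-X(0)\}\,ds=W(r)-\kappa X(0)r$$

is an invertible linear relation between two paths. Thus $X-X(0)$ generates the same $\sigma$-field as the bridge of $W$ together with $W(1)-\kappa X(0)=A-\kappa_1B$. The last variable has variance $1/\alpha$ and covariance one with $W(1)$. Both bridges are independent of $(W(1),X(0))$. This proves the claim about $\tilde W$.

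By Itô's formula,

$$N=\delta\{(A^2-B^2-1)/2+\kappa S\}+\sqrt{1-\delta^2}\int(X-\bar X)\,dW_\perp.$$

The integrand in the last term has mean zero over $[0,1]$, so the integral depends on $W_\perp$ only through its bridge. Hence $N$ is $\mathcal I$-measurable.

Finally, $W_\perp(1)$ is independent of $\mathcal I$, so $E[\xi^H\mid\mathcal I]=-\Theta$. Expanding the squares gives (12) and (13). ∎

**Lemma 4.** *The following hold uniformly in $\kappa\ge0$, $\nu\in[0,\bar\nu]$ and $\delta$, for each $q\ge1$ and $K\ge2$. Constants depend only on $(q,\bar\nu)$, and limits are taken as $\kappa\to\infty$ with $K$ fixed.*

*(a) $1/(C\kappa_1)\le EA^2\le C/\kappa_1$, $\ EB^2\le C/\kappa_1$, $\ |E[AB]|\le C/\kappa_1^2$, $\ \alpha\kappa_1\operatorname{var}(B\mid A)\ge1/(C\kappa_1)$, and $2\kappa\,EA^2\to1$.*

*(b) The $L^q$ norms of $(\kappa_1S)^{-1}$, $A^2/S$ and $N/\sqrt S$ are bounded. Also, $\|\lambda(S)\|_q\le CK\sqrt{\log(2+\kappa)}$ and $E[\lambda(S)^2A^2/S]/\log\kappa\to2$.*

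*(c) For $Z=N/\sqrt S$ and for $Z=\tilde W$,*

$$E\big[(1+A^2/S)(|Z|-\lambda(S))_+^2\big]\le CK^{-q}/\kappa_1.$$

*Proof.* (a) The covariance matrix of $(A,B)$ is nonsingular and continuous in $(\kappa,\nu)$, including at $\kappa=0$. This settles bounded $\kappa$. For large $\kappa$, use

$$\operatorname{cov}(X(r),X(s))=\frac{e^{-\kappa|r-s|}+(\nu-1)e^{-\kappa(r+s)}}{2\kappa}.$$

It shows that $E\bar X^2$, $E[\bar XX(0)]$, $E[\bar XX(1)]$ and $E[X(0)X(1)]$ are all $O(\kappa^{-2})$. The claims about $EA^2$, $EB^2$ and $E[AB]$ follow. By Lemma 3,

$$\alpha\kappa_1\operatorname{var}(B\mid A)=-\operatorname{cov}(W(1),B\mid A)=\int\frac{1-e^{-\kappa r}}\kappa\,dr+\frac{E[W(1)A]\,E[AB]}{EA^2}=\frac1\kappa+O(\kappa^{-3/2}).$$

(b) Split $[0,1]$ into $n:=\lceil(2q+2)\kappa_1\rceil$ equal intervals. Let $\zeta_j$ be the integral of $X$ against the function equal to $-\sqrt n$ on the first half of interval $j$ and to $\sqrt n$ on its second half. By Bessel's inequality, $S\ge\sum_j\zeta_j^2$.

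Given the past at the start of interval $j$, the variable $\zeta_j$ is normal. The increments of $W$ in the second half alone give it variance at least $e^{-2}/(24n^2)$. Successive conditioning yields $Ee^{-tS}\le\{1+t/(Cn^2)\}^{-n/2}$. Integrating against $t^{q-1}$ gives $ES^{-q}\le C\kappa_1^q$.

The variable $N$ is unchanged when $X$ is replaced by $X-X(0)$. Using this replacement for $\kappa<1$, the Burkholder–Davis–Gundy inequality gives $\|N\|_q\le C\kappa_1^{-1/2}$. Hölder's inequality then gives the bounds for $A^2/S$ and $N/\sqrt S$. The bound on $\lambda$ follows from $\ell\le\log(e+\kappa_1)+(\kappa_1S)^{-1}$.

Let $V:=\int X^2$. For large $\kappa$, the covariance formula shows that $S$ and $V$ have mean $1/(2\kappa)+O(\kappa^{-2})$ and variance $O(\kappa^{-3})$. All $L^q$ norms of a centered Gaussian quadratic form are bounded by a multiple of its $L^2$ norm. Hence

$$\|2\kappa S-1\|_q+\|2\kappa V-1\|_q\le C\kappa^{-1/2}. \tag{14}$$

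Thus $\lambda^2/\log\kappa\to_p2$ and $2\kappa S\to_p1$. The moment bounds give uniform integrability, and the last claim follows from $2\kappa\,EA^2\to1$.

(c) Let $\Upsilon$ denote the variable inside the expectation. Since $\lambda\ge K$, we have $(|Z|-\lambda)_+^2\le|Z|^{q+2}K^{-q}$. By part (b), $\|\Upsilon\|_2\le CK^{-q}$. This settles bounded $\kappa$.

For large $\kappa$, let $\mathcal E$ be the event that

$$|2\kappa S-1|\le\kappa^{-1/4},\quad|2\kappa V-1|\le\kappa^{-1/4},\quad|W_\psi(1)|\le\log\kappa,\quad\sqrt\kappa\,|A|\le\log\kappa.$$

By (14) and normal tail bounds, $\Pr(\mathcal E^c)\le C\kappa^{-2}$. The Cauchy–Schwarz inequality gives $E[\Upsilon;\mathcal E^c]\le CK^{-q}/\kappa$.

Let $M:=\int X\,dW_\psi$. On $\mathcal E$ we have $\bar X^2=V-S\le\kappa^{-5/4}$, so $|N|/\sqrt S\le|M|/\sqrt S+1$ for large $\kappa$. The martingale inequality $\Pr(|M|>m,\,V\le v)\le2e^{-m^2/(2v)}$ gives

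$$\Pr\big(|Z|>z+1,\ \mathcal E\big)\le2\exp\{-(1-2\kappa^{-1/4})z^2/2\},\qquad z>0,$$

for $Z=N/\sqrt S$. The same bound holds for $Z=\tilde W$, which is normal with variance at most one.

On $\mathcal E$ we also have $A^2/S\le C\log^2\kappa$ and $\ell\ge\log\kappa$. The latter implies $(\lambda-1)^2\ge2\log\kappa+K^2\sqrt{\log\kappa}/4$. Integrating the tail bound gives

$$E[\Upsilon;\mathcal E]\le C\,\frac{\log^2\kappa}{\kappa}\exp\{-K^2\sqrt{\log\kappa}/16\}\le\frac{Ce^{-K^2/32}}{\kappa}\le\frac{CK^{-q}}{\kappa}.\qquad∎$$

## Appendix C: Table

**Table 1.** Reduction in asymptotic risk per unit of $\delta^2$ under a stationary start

| $c=-\kappa$ | $0$ | $-2$ | $-5$ | $-10$ | $-20$ |
|---|---|---|---|---|---|
| $G(\kappa)$, attained by $\hat q^C$ at every finite $b$ | 0.134 | 0.169 | 0.112 | 0.065 | 0.035 |
| $2/(2+\kappa)$, upper bound at $b=0$ | 1.000 | 0.500 | 0.286 | 0.167 | 0.091 |

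The entries are computed from Corollary 2 and Proposition 4(a). The upper bound in the first column is the limit as $\kappa\to0$. The historical quantile has risk one at $b=0$.

## References

Avdis, E. and Wachter, J. A. (2017). Maximum likelihood estimation of the equity premium. *Journal of Financial Economics* 125.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

Cai, Z., Chen, H. and Liao, X. (2023). A new robust inference for predictive quantile regression. *Journal of Econometrics* 234.

Campbell, J. Y. and Thompson, S. B. (2008). Predicting excess stock returns out of sample: Can anything beat the historical average? *Review of Financial Studies* 21.

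Campbell, J. Y. and Yogo, M. (2006). Efficient tests of stock return predictability. *Journal of Financial Economics* 81.

Cenesizoglu, T. and Timmermann, A. (2008). Is the distribution of stock returns predictable? Working paper.

Clark, T. E. and West, K. D. (2007). Approximately normal tests for equal predictive accuracy in nested models. *Journal of Econometrics* 138.

Demetrescu, M., Rodrigues, P. M. M. and Taylor, A. M. R. (2025). Predictive quantile regressions with persistent and heteroskedastic predictors: A powerful 2SLS testing approach. *Journal of Econometrics* 249.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *Journal of Business and Economic Statistics* 13.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association* 66.

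Fama, E. F. and French, K. R. (2002). The equity premium. *Journal of Finance* 57.

Fan, R. and Lee, J. H. (2019). Predictive quantile regressions under persistence and conditional heteroskedasticity. *Journal of Econometrics* 213.

Hansen, B. E. (2010). Averaging estimators for autoregressions with a near unit root. *Journal of Econometrics* 158.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1.

Kato, K. (2009). Asymptotics for argmin processes: Convexity arguments. *Journal of Multivariate Analysis* 100.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Annals of Probability* 19.

Lee, J. H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. *Journal of Econometrics* 192.

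Leybourne, S. J. (1995). Testing for unit roots using forward and reverse Dickey–Fuller regressions. *Oxford Bulletin of Economics and Statistics* 57.

Li, K., Li, Y., Lyu, C. and Yu, J. (2025). How to dominate the historical average. *Review of Financial Studies*.

Maynard, A., Shimotsu, K. and Kuriyama, N. (2024). Inference in predictive quantile regressions. arXiv:2306.00296.

Müller, U. K. and Elliott, G. (2003). Tests for unit roots and the initial condition. *Econometrica* 71.

Shepp, L. (1964). Normal functions of normal random variables. *SIAM Review* 6.

Stambaugh, R. F. (1999). Predictive regressions. *Journal of Financial Economics* 54.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Welch, I. and Goyal, A. (2008). A comprehensive look at the empirical performance of equity premium prediction. *Review of Financial Studies* 21.
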